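# A Forbidden Range of Smoothness for Jackknife Bias Correction in the Binomial Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bias of the delete-$d$ jackknife of fixed order $r\ge2$ for estimating $f(p)$ in the binomial model, one function $f\in C[0,1]$ at a time. Jiao and Han constructed examples in which the delete-1 jackknife has unbounded bias, and asked how large $d$ has to be for a given function. We show that, on any open interval avoiding $p=1/2$, the delete-1 bias is unbounded for *every* function whose local Sobolev exponent lies strictly between $1/2$ and $r-5/4$. Neither endpoint can be moved. In particular, the failure is not monotone in smoothness: there are Hölder continuous functions of every Sobolev exponent in $(0,1/2)$ for which the delete-1 jackknives of all orders are asymptotically unbiased. On the same intervals, under a regularity condition that holds whenever the Hölder exponent exceeds one, we determine for each function the exact exponent of the largest bias over deletion sizes $d\ge n^\delta$. This gives the exponent of the deletion size beyond which the jackknife matches the one with bounded coefficients. The answer depends on blocks of length $\sqrt N$ in the Fourier series of $f$, and is not determined by the Hölder exponent.

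## I. Introduction

The jackknife reduces bias by recomputing an estimator on subsamples and extrapolating in the sample size [1], [2]. Its usual justification is an expansion of the bias in powers of $1/n$. The procedure can be run whether or not such an expansion exists, so it is natural to ask for which estimands it works.

Consider the binomial model $n\hat p_n\sim\mathsf B(n,p)$ and a function $f\in C[0,1]$. The mean of the plug-in estimator is the Bernstein polynomial $B_nf(p)=\mathbb E_pf(\hat p_n)$. Fix $r\ge2$ and let $1\le d\le n/(2r)$. The delete-$d$ $r$-jackknife averages the plug-in estimator over subsamples of each size $n_i=n-(r-i)d$, $1\le i\le r$, and combines these averages with weights $C_i$. Its bias is
$$
b_{n,d}=b_{n,d}[f]=\sum_{i=1}^rC_iB_{n_i}f-f,\qquad C_i=\prod_{j\ne i}\frac{n_i}{n_i-n_j}.\tag{1}
$$

Jiao and Han [3] showed that the choice of $d$ matters. For $d\asymp n$ the weights are bounded. The bias then tends to zero for every continuous $f$, and is $O(n^{-\min\{r,s/2\}})$ if $f$ has $s$ bounded derivatives. For $d=1$ and integers $1\le s\le 2r-3$, the worst-case bias has order $n^{r-1-s}$ [3, Thms. 3 and 4]. The extremal functions in this lower bound depend on $n$, and the fixed counterexample in [3, Thm. 2] is discontinuous at zero. In [3, Remark 3] they ask how large $d$ must be, for a specific function, to recover the performance of bounded weights.

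Worst-case bounds leave open the possibility that bad functions are exceptional. We show that in a whole range of smoothness there is no good function at all, and that good functions reappear *below* this range. We also compute the critical deletion size of individual functions.

Apart from [3], the closest work lies in approximation theory and numerical integration. Inverse theorems for combinations of Bernstein polynomials with bounded weights are given in [4], [5]; they do not cover $d=o(n)$. Recovering Fourier coefficients from Riemann sums by Möbius inversion is a classical idea [6]. Converse theorems for the trapezoidal rule appear in [7], [8], where odd functions require separate treatment, as they do here. Besicovitch [9] constructed a continuous function, not odd, all of whose Riemann sums vanish; see also [10]. Our rough examples are in the same spirit, but must cancel more than $\sqrt m$ quadrature errors on the grid of size $m$. The need for large $d$ in jackknife variance estimation [11] is a separate question.

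We first define the quantities in our results. Throughout, $U\subset(0,1)$ is a nonempty open interval.

**Definition 1 (Bias exponent).** For $0\le\delta<1$, let $\gamma_{r,\delta}(f;U)$ be the supremum of all $\gamma\le r$ such that
$$
\max_{n^\delta\le d\le n/(2r)}\ \sup_{p\in I}|b_{n,d}(p)|=O(n^{-\gamma})\quad\text{for every compact }I\subset U.\tag{2}
$$

By (11) below, $\gamma_{r,0}$ is also the exponent of the delete-1 jackknife alone. If it is negative, then the delete-1 bias grows polynomially along a subsequence, in the supremum norm on some compact subset of $U$.

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=e^{2\pi\mathrm ix}$. For a real $g\in C(\mathbb T)$ and an interval $\Lambda$, write $g_\Lambda(x)=\sum_{j\in\Lambda\cap\mathbb Z}\hat g(j)e(jx)$.

**Definition 2 (Smoothness exponents).** The exponents $s(g),\sigma(g),\beta(g)\in[0,\infty]$ are the suprema of those $a$ for which, respectively,
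$$
\max_{\Lambda\subset[N,2N]}\|g_\Lambda\|_\infty,\qquad \|g_{[N,2N]}\|_2,\qquad \max_{\Lambda\subset[N,N+\sqrt N]}\|g_\Lambda\|_\infty\tag{3}
$$
is $O(N^{-a})$. The local exponents $s(f;U),\sigma(f;U),\beta(f;U)$ are the infima of the corresponding exponents of $\chi f$ over real $\chi\in C_c^\infty(U)$.

Thus $s$ is the usual Hölder exponent and $\sigma$ is the $L^2$ Sobolev exponent. We call the intervals in the definition of $\beta$ *short blocks*. By Lemma 7, both the global and the local exponents satisfy
$$
s\le\sigma,\qquad s\le\beta\le s+\tfrac12,\qquad|\beta-\sigma|\le\tfrac14.\tag{4}
$$

*Notation:* We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_I$ for the supremum over $I$. The Dirichlet kernel is $D_T(x)=\sum_{|t|\le T}e(tx)$, and $\mathrm{TV}$ is total variation on $\mathbb T$. The Möbius, Euler and divisor functions are $\mu,\phi,\tau$. We use the standard bounds $\tau(q)\lesssim q^\epsilon$ and $\phi(q)\gtrsim q^{1-\epsilon}$. On sequences, $\mathsf SX_m=X_{m-1}$, $\Delta_d=1-\mathsf S^d$ and $\Delta=\Delta_1$. Constants in $\lesssim$ and $O(\cdot)$ may depend on fixed functions, intervals and exponents, but not on sample sizes, deletion sizes or frequencies.

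**Remark 1 (Aliasing view of the jackknife).** The following picture guides the proofs. The value $B_mf(p)$ is a Riemann sum of mesh $1/m$ over a window of width $m^{-1/2}$. It confuses low frequencies with the short blocks around $\pm m,\pm2m,\dots$. These aliased terms oscillate with $m$, so the jackknife amplifies them by $(n/d)^{r-1}$. By Parseval's identity, some short blocks have size at least about $m^{-\sigma-1/4}$. The difficulty is that blocks around different multiples of $m$ may cancel. We show that such cancellation cannot beat this bound when $\sigma>1/2$, while it can be complete when $\sigma<1/2$.

### A. A forbidden range of smoothness

Our first result is a lower bound for individual functions.

**Theorem 1.** *Let $f\in C[0,1]$, $1/2\notin U$, $r\ge2$ and $0\le\delta<1$. If $\sigma(f;U)>1/2$, then*
$$
\gamma_{r,\delta}(f;U)\le\sigma(f;U)+\tfrac14-(r-1)(1-\delta).\tag{5}
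$$
*If $\beta(f;U)>1$, then*
$$
\gamma_{r,\delta}(f;U)\le\beta(f;U)-(r-1)(1-\delta).\tag{6}
$$

**Corollary 1.** *Let $f\in C[0,1]$ and $1/2\notin U$. Suppose that*
$$
\tfrac12<\sigma(f;U)<r-\tfrac54\qquad\text{or}\qquad\tfrac12<s(f;U)<r-\tfrac32.
$$
*Then $\gamma_{r,0}(f;U)<0$, so the bias of the delete-1 $r$-jackknife is unbounded on a compact subset of $U$. If the hypothesis holds on every open subinterval of $U$, then $\sup_n|b_{n,1}(p)|=\infty$ for all $p$ in a dense $G_\delta$ subset of $U$.*

For the ordinary jackknife, $r=2$, the forbidden Sobolev range is $(1/2,3/4)$. The next theorem shows that the Sobolev range is sharp at both ends, and that the Hölder range is sharp at its upper end.

**Theorem 2.** *Fix $U$ and $r\ge2$.*

1. *For every $a\in(0,\frac12)\cup(r-\frac54,\infty)$ there is a Hölder continuous $f$ with $\sigma(f;U)=a$ and $b_{n,1}\to0$ uniformly on $[0,1]$.*
2. *For every $a\in(0,\frac18)\cup(r-\frac32,\infty)$ there is a Hölder continuous $f$ with $s(f;U)=a$ and $b_{n,1}\to0$ uniformly on $[0,1]$.*

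*In the lower range of each part, a single $f$ works for all $r$.*

Above Sobolev exponent $1/2$, only smooth functions work for all $r$. Here the point $p=1/2$ need not be excluded.

**Theorem 3.** *Let $f\in C[0,1]$ with $\sigma(f;(0,1))>1/2$. The delete-1 jackknife of every order has bounded bias on every compact subset of $(0,1)$ if and only if $f\in C^\infty(0,1)$.*

**Remark 2.** The assumption $1/2\notin U$ cannot be dropped from Theorem 1 or from the Sobolev part of Corollary 1, because every grid $\{j/m\}$ is symmetric about $1/2$. Appendix B-D gives a counterexample.

### B. The critical deletion size

For $d=\lfloor n/(2r)\rfloor$ the bias exponent, capped at $r$ as in Definition 1, is $\min\{r,s/2\}$. This is a local form of [3, Thm. 1], and it also follows from Lemmas 3, 4 and 9. For smaller $d$, exactly one further term appears.

**Theorem 4.** *Let $f\in C[0,1]$ and $1/2\notin U$, and write $s=s(f;U)$, $\beta=\beta(f;U)$. If $\beta>1$, then for all $r\ge2$ and $0\le\delta<1$,*
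$$
\gamma_{r,\delta}(f;U)=\min\Big\{r,\ \frac s2,\ \beta-(r-1)(1-\delta)\Big\}.\tag{7}
$$
*The inequality "$\ge$" also holds when $1/2\in U$.*

By (4), the hypothesis $\beta>1$ holds if $s>1$ or $\sigma>5/4$.

**Corollary 2.** *Suppose $1/2\notin U$ and $\beta>1$. The least $\delta$ for which $\gamma_{r,\delta}(f;U)=\min\{r,s/2\}$ is*
$$
\delta^*=\Big(1-\frac{\beta-\min\{r,s/2\}}{r-1}\Big)_+.\tag{8}
$$
*Among functions with a given Hölder exponent $1<s\le2r$, the values of $\delta^*$ fill exactly the interval*
$$
\Big[\Big(1-\frac{s+1}{2(r-1)}\Big)_+,\ \Big(1-\frac{s}{2(r-1)}\Big)_+\Big].
$$

For $s>1$, the worst-case exponents in [3] correspond to $\delta=0$ and $\beta=s$ in (7). The other extreme is attained by $f(p)=|p-\theta|$ with $\theta\in U$. Indeed,
$$
|p-\theta|=(p-\theta)^2+\frac16-\frac1{2\pi^2}\sum_{j\ne0}\frac{e(j(p-\theta))}{j^2},\tag{9}
$$
so $s=1$, $\beta=3/2$ and $\delta^*=(r-2)/(r-1)$. The resulting delete-1 exponent agrees with the estimates for truncated powers in [3, Lemmas 5 and 6].

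**Remark 3.** We describe the size beyond which *all* deletion sizes work, because isolated smaller values can work by resonance. For $f(p)=|p-1/3|$, the delete-3 jackknife of every order has bias at most $n^{-1/2+o(1)}$ on compact subsets of $(0,1)$; see Appendix B-E. For each sample size, the proof of Theorem 1 uses only two consecutive values of $d$.

### C. Rough functions

The lower ranges in Theorem 2 come from the following result, whose form is modeled on Menshov's correction theorem for Fourier series.

**Theorem 5.** *Let $f$ be Hölder continuous with compact support in $U$, and let $\eta>0$. There is a Hölder continuous $u$ with compact support in $U$ such that*
$$
\|u\|<\eta,\qquad\operatorname{meas}\{u\ne0\}<\eta,\qquad\sigma(u)>\tfrac12-\eta,
$$
*and $h=f+u$ satisfies $\gamma_{r,0}(h;U)=\min\{r,s(h)/2\}>0$ for every $r\ge2$. If $f$ also has bounded variation, the condition on $\sigma(u)$ can be replaced by $s(u)>\frac18-\eta$.*

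**Remark 4.** We do not determine the lower endpoint of the forbidden *Hölder* range. For $r\ge3$ it lies in $[1/8,1/2]$. Our results concern exponents, so they do not resolve factors $n^{o(1)}$ or the endpoints of the ranges. They also do not address singularities at $p=0$ or $p=1$.

Section II proves the lower bounds, Section III derives the exact exponent, and Section IV constructs the rough examples. Auxiliary lemmas are stated in Appendix A. The remaining claims of the main text are proved in Appendix B, and the auxiliary lemmas in Appendix C.

## II. Lower bounds

Put $k=r-1$. As observed in [3], the bias is a divided difference:
$$
b_{n,d}=\frac{\Delta_d^kG_n}{k!\,d^k},\qquad G_m=m^k(B_mf-f).\tag{10}
$$
In particular, $\sum_i|C_i|\lesssim(n/d)^k$. Since $\Delta_d=(1+\mathsf S+\dots+\mathsf S^{d-1})\Delta$, the bias $b_{n,d}$ is an average of delete-1 biases, and
$$
|b_{n,d}(p)|\le\max_{n/2\le m\le n}|b_{m,1}(p)|.\tag{11}
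$$
If $f$ vanishes near a compact set $I\subset[0,1]$, then Hoeffding's inequality gives, for some $c>0$,
$$
\|b_{n,d}\|_I\lesssim e^{-cn}.\tag{12}
$$

For $g\in C(\mathbb T)$, define the aliasing errors and the aliasing polynomial by
$$
\alpha_m^g(t)=\frac1m\sum_{j=0}^{m-1}g\Big(\frac jm\Big)e\Big(-\frac{tj}m\Big)-\hat g(t),\qquad A_{m,T}g(x)=\sum_{|t|\le T}\alpha_m^g(t)e(tx).
$$
Equivalently,
$$
A_{m,T}g(x)=\frac1m\sum_{j=0}^{m-1}g\Big(\frac jm\Big)D_T\Big(x-\frac jm\Big)-\int_0^1g(y)D_T(x-y)\,dy.\tag{13}
$$
If $\sigma(g)>1/2$, the Fourier series of $g$ converges absolutely. Substituting it into the definition gives
$$
A_{m,T}g=\sum_{\ell\ne0}F_{\ell m},\qquad F_j(x)=\sum_{|t|\le T}\hat g(j+t)e(tx).\tag{14}
$$

### A. Theorem 1

The proof has two steps. The first removes the deletion size and the binomial kernel from the problem.

**Lemma 1.** *Let $f\in C[0,1]$, let $U$ be arbitrary, and let $\gamma<\gamma_{r,\delta}(f;U)$. Suppose $\lambda=\gamma+k(1-\delta)>0$, and put $K=2k+\lceil\lambda\rceil$. If $g=\chi f$ with $\chi\in C_c^\infty(U)$, then for every $0<\epsilon<1/2$,*
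$$
\|\Delta^KA_{m,T}g\|\lesssim m^{-\lambda}\ln m\qquad\text{uniformly in }0\le T\le m^{1/2-\epsilon}.\tag{15}
$$
*Here the difference acts on $m$, with $T$ fixed.*

The second step recovers smoothness from (15). Only differences of the aliasing polynomials are controlled, so the bounds on the terms of the full Möbius series need not be summable. We truncate the series and show that the omitted part decays faster than the quantity being estimated.

**Lemma 2.** *Let $g\in C(\mathbb T)$ be real and supported in a compact set $I\subset(0,1)$, with $\sigma(g)>1/2$. Fix $\lambda>0$ and an integer $K\ge1$.*

1. *Suppose $I\cap(1-I)=\emptyset$ and (15) holds for every $0<\epsilon<1/2$. Then $\sigma(g)\ge\lambda-1/4$. If moreover $\beta(g)>1$, then $\beta(g)\ge\lambda$.*
2. *Suppose $g$ is even and (15) holds for $T=0$. Then $\sigma(g)\ge\lambda-1/2$.*

*Proof.* Fix small $\eta,\epsilon>0$, let $N$ be large, and put $J=N^\eta$. Take $T=\lfloor N^{1/2-\epsilon}\rfloor$ in part 1 and $T=0$ in part 2. Write $X_m=F_m+F_{-m}$.

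*Removing the first harmonics.* Let $\nu(\ell)=\sum_{j\mid\ell,\ j\le J}\mu(j)$. Then $\nu(\pm1)=1$, $\nu(\ell)=0$ for $2\le|\ell|\le J$, and $|\nu(\ell)|\le\tau(|\ell|)$. By (14),
$$
\sum_{j\le J}\mu(j)A_{jm,T}g=X_m+Z_m,\qquad Z_m=\sum_{|\ell|>J}\nu(\ell)F_{\ell m}.
$$
The $K$-th difference in $m$ of $A_{jm,T}g$ is a sum of $j^K$ terms $\Delta^KA_{m',T}g$ with $j(m-K)\le m'\le jm$. Applying (15), with $\epsilon/2$ in place of $\epsilon$, gives
$$
\|\Delta^K(X_m+Z_m)\|\lesssim N^{-\lambda+(K+2)\eta},\qquad 3N/4\le m\le9N/4.\tag{16}
$$

*Removing the difference.* Choose $\psi\in C^\infty(\mathbb T)$ vanishing near $0$. In part 1, require $\psi=1$ on $I$ and $\psi=0$ on $1-I$. In part 2, require $\psi=1/2$ on both sets. The Fourier coefficients of $\psi g$ and of $\psi(-\cdot)g$ are $\sum_v\hat\psi(v)\hat g(j-v)$ and $\sum_v\hat\psi(v)\hat g(j+v)$. In part 2 we also have $F_{-m}=F_m$. Hence, in both parts,
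$$
F_m=\sum_v\hat\psi(v)X_{m-v}=\sum_v\hat\omega(v)\,\Delta^KX_{m-v},\qquad\omega(y)=\frac{\psi(y)}{(1-e(y))^K}.
$$
The function $\omega$ is smooth and $\|X_m\|\le2\sum_j|\hat g(j)|$. The terms with $|v|>N/4$ therefore contribute $O(N^{-\lambda})$. With (16), we obtain for $N\le m\le2N$, in the supremum norm,
$$
F_m=-\sum_{|v|\le N/4}\hat\omega(v)\,\Delta^KZ_{m-v}+O\big(N^{-\lambda+(K+2)\eta}\big).\tag{17}
$$
All indices of $Z$ occurring here lie in $[N/2,3N]$.

*The Sobolev exponent.* We may assume that $\sigma=\sigma(g)$ is finite. Take $a$ with $1/2+\epsilon<a<\sigma$. Let $Z_m^L$ be the part of $Z_m$ with $L<|\ell|\le2L$. The frequencies $\ell m+t$ in $Z_m^L$ have modulus comparable to $LN$. For fixed $t$, each arises from $O((LN)^\epsilon)$ pairs $(\ell,m)$. By Parseval and Cauchy–Schwarz,
$$
\begin{aligned}
\sum_{N/2\le m\le3N}\|Z_m^L\|_2^2
&\lesssim L^{1+\epsilon}\sum_{|t|\le T}\ \sum_{N/2\le m\le 3N}\ \sum_{L<|\ell|\le2L}|\hat g(\ell m+t)|^2\\
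&\lesssim(2T+1)L^{1+\epsilon}(LN)^{\epsilon-2a}.
\end{aligned}
$$
Take square roots and sum over $L=J,2J,4J,\dots$. The series converges because $a>1/2+\epsilon$. On the other hand,
$$
\sum_{N\le m\le2N}\|F_m\|_2^2\ge(2T+1)\|g_{[5N/4,7N/4]}\|_2^2.
$$
Minkowski's inequality applied to (17) now yields
$$
\|g_{[5N/4,7N/4]}\|_2\lesssim N^{\epsilon-a-\eta(a-1/2-\epsilon)}+\sqrt{\frac N{2T+1}}\;N^{-\lambda+(K+2)\eta}.
$$
This bounds $\sigma$ from below, since boundedly many such intervals cover a dyadic interval. Keep $\eta$ fixed and let $\epsilon\downarrow0$ and $a\uparrow\sigma$. We get
$$
\sigma\ge\min\big\{\sigma+\eta(\sigma-\tfrac12),\ \lambda-c_0-(K+2)\eta\big\},
$$
where $c_0=1/4$ in part 1 and $c_0=1/2$ in part 2. The first entry exceeds $\sigma$, so the second is at most $\sigma$. Letting $\eta\downarrow0$ gives $\sigma\ge\lambda-c_0$.

*The short block exponent.* In part 1, suppose that $\beta=\beta(g)\in(1,\infty)$, and take $1+\epsilon<a<\beta$. For $N/2\le m\le3N$ and $\ell\neq0$, the interval $[|\ell|m-T,|\ell|m+T]$ is a short block. Thus $\|F_{\ell m}\|\lesssim(|\ell|N)^{-a}$, and
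$$
\|Z_m\|\lesssim N^{-a-\eta(a-1-\epsilon)}.
$$
Any interval $\Lambda\subset[N,N+\sqrt N]$ splits into $O(N^\epsilon)$ intervals $\Lambda'$, each contained in some $[m-T,m+T]$ with $N\le m\le2N$. The $L^1$ bound for Dirichlet kernels gives $\|g_{\Lambda'}\|\lesssim\|F_m\|\ln N$. By (17),
$$
\beta\ge\min\{a+\eta(a-1-\epsilon),\ \lambda-(K+2)\eta\}-\epsilon.
$$
Taking limits in the same order as before gives $\beta\ge\lambda$. ∎

*Proof of Theorem 1.* By (4), either hypothesis implies $\sigma(f;U)>1/2$. Let $\gamma<\gamma_{r,\delta}(f;U)$ and $\lambda=\gamma+k(1-\delta)$. It suffices to show that $\lambda\le\sigma(f;U)+1/4$, and that $\lambda\le\beta(f;U)$ when $\beta(f;U)>1$. Both claims are trivial if $\lambda\le0$. Otherwise, apply Lemma 1 and part 1 of Lemma 2 to $\chi f$, which is possible because $U\cap(1-U)=\emptyset$. Then take the infimum over $\chi$. ∎

*Proof of Corollary 1.* The Sobolev case follows from (5) with $\delta=0$. In the Hölder case, $r\ge3$ and $\sigma\ge s>1/2$. If $\beta>1$, then (4) and (6) give $\gamma_{r,0}\le s+3/2-r<0$. If $\beta\le1$, then $\sigma\le5/4<r-5/4$, and the Sobolev case applies.

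Under the last hypothesis, none of the closed sets $\{p\in U:\sup_n|b_{n,1}(p)|\le M\}$, $M\in\mathbb N$, contains an interval. Baire's theorem completes the proof. ∎

### B. Theorem 3

If $f\in C^\infty(0,1)$, the claim follows from a smooth cutoff, (12) and Lemma 6.

Conversely, suppose that $\gamma_{r,0}(f;(0,1))\ge0$ for all $r$. Fix $\chi\in C_c^\infty(0,1)$, and split $\chi f=g_++g_-$ into its even and odd parts on $\mathbb T$. The functions $g_+$ and $g_-\sin2\pi x$ are the even parts of $\chi f$ and $(\chi\sin2\pi x)f$. Both have Sobolev exponent above $1/2$, by Lemma 7.

Passing to the even part does not change $A_{m,0}$. Lemma 1 with $\gamma=-1/2$ therefore gives (15) for both functions, with $T=0$ and $\lambda=r-3/2$. Since $r$ is arbitrary, part 2 of Lemma 2 shows that both are $C^\infty$.

The second function vanishes at $1/2$. This is the only zero of $\sin2\pi x$ in $(0,1)$, and it is simple. Hence $g_-$ is smooth, and so is $\chi f$. ∎

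## III. The exact exponent

### A. Theorem 4

The first lemma shows that, at the level of exponents, aliasing is the only cost of a small deletion size.

**Lemma 3.** *Let $g\in C(\mathbb T)$ be real, let $I\subset(0,1)$ be compact, and let $0<a<\min\{2r,s(g)\}$. Fix $0<\epsilon<1/2$ and put $T=n^{1/2+\epsilon}$. Uniformly in $1\le d\le n/(2r)$,*
$$
\|b_{n,d}[g]\|_I\lesssim n^{-a/2+2r\epsilon}+\Big(\frac nd\Big)^k\max_{n/2\le m\le n}\|A_{m,T}g\|.\tag{18}
$$

The second lemma shows that no deletion size beats the exponent $s/2$.

**Lemma 4.** *Let $f\in C[0,1]$, $\gamma>0$ and $1\le d_n\le n/(2r)$. If $\|b_{n,d_n}\|_I=O(n^{-\gamma})$ for every compact $I\subset U$, then $s(f;U)\ge2\gamma$.*

*Proof of Theorem 4.* The inequality "$\le$" follows from Definition 1, Lemma 4 and (6).

For "$\ge$", fix a compact $I\subset U$. By (12), we may replace $f$ by $g=\chi f$, where $\chi\in C_c^\infty(U)$ equals one near $I$. By (4), $s(g)>0$ and $\sigma(g)>1/2$.

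Let $1<a'<\beta$, $T=n^{1/2+\epsilon}$ and $n/2\le m\le n$. For $\ell\ne0$, the interval $[|\ell|m-T,|\ell|m+T]$ splits into $O(n^\epsilon)$ short blocks at frequencies comparable to $|\ell|n$. By (14),
$$
\|A_{m,T}g\|\lesssim n^\epsilon\sum_{\ell\ge1}(\ell n)^{-a'}\lesssim n^{\epsilon-a'}.
$$
Insert this into (18) and use $d\ge n^\delta$. Then let $\epsilon\downarrow0$, $a'\uparrow\beta$ and $a\uparrow\min\{2r,s\}$. ∎

### B. Corollary 2

Formula (8) follows from (7). It gives $\delta^*<1$ because $\beta\ge s>0$. For a given $s>1$, the possible values of $\beta$ are exactly those in $[s,s+1/2]$, by (4) and Lemma 8. ∎

## IV. Rough functions

### A. Theorem 5

By Lemma 3, it suffices to remove the aliasing errors. We do this on all sufficiently fine grids at once.

**Lemma 5.** *Let $0<a<1/2$, $1/2<\rho<1-a$ and $\kappa\ge4$. Write $A_m=A_{m,m^\rho}$. Suppose that $f\in C(\mathbb T)$ is real and $\|A_mf\|=O(m^{-a})$. For every $\eta>0$ there is a real $u\in C(\mathbb T)$ with*
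$$
\|u\|<\eta,\qquad\operatorname{meas}\{u\ne0\}<\eta,\qquad s(u)\ge\frac a\kappa,\qquad\sigma(u)\ge\frac12-\frac1\kappa,
$$
*such that $A_m(f+u)=0$ for all large $m$.*

*Proof.* Let $m_0\ge4$ be a power of two. No implied constant below depends on $m_0$. Let $\mathcal X$ be the Banach space of sequences $W=(W_m)_{m\ge m_0}$ of real trigonometric polynomials with $\deg W_m\le m^\rho$ and
$$
\|W\|_{\mathcal X}=\sup_mm^a\|W_m\|<\infty.
$$
We construct a linear map $\mathcal R:\mathcal X\to C(\mathbb T)$ such that, for some $c>0$,
$$
\|A_m\mathcal RW-W_m\|\lesssim m^{-a-c}\|W\|_{\mathcal X},\qquad m\ge m_0.\tag{19}
$$
In Steps 1–3 we normalize $\|W\|_{\mathcal X}=1$, and $0<\epsilon<a/2$ is arbitrarily small.

*Step 1: Construction.* Set $W_m=0$ for $m<m_0$, and define
$$
V_q=\frac1{\phi(q)}\sum_{m\mid q}\mu(q/m)\,mW_m.
$$
Then $V_q=0$ for $q<m_0$, $\deg V_q\le q^\rho$, and
$$
\|V_q\|\lesssim q^{-a+\epsilon},\qquad\sum_{q\mid m}\phi(q)V_q=mW_m.\tag{20}
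$$
Let $\mathcal F_q\subset\mathbb T$ be the set of reduced fractions with denominator $q$. We place a narrow tent at each fraction. For powers of two $Q\ge m_0$, put
$$
u_Q(x)=\sum_{Q\le q<2Q}\ \sum_{y\in\mathcal F_q}V_q(y)\big(1-q^\kappa\operatorname{dist}(x,y)\big)_+,\qquad\mathcal RW=\sum_Qu_Q.
$$
The centers in $u_Q$ are at least $1/(4Q^2)$ apart, and the radii are at most $1/(16Q^2)$. The tents in $u_Q$ are thus disjoint, and
$$
\|u_Q\|\lesssim Q^{-a+\epsilon},\qquad\|u_Q'\|\lesssim Q^{\kappa-a+\epsilon},\qquad\operatorname{meas}(\operatorname{supp}u_Q)\lesssim Q^{2-\kappa}.\tag{21}
$$
In particular, the series converges uniformly. By interpolation, for $0<\zeta<1$,
$$
\|u_Q\|_{C^\zeta}\lesssim Q^{\kappa\zeta-a+\epsilon},\qquad\|u_Q\|_{H^\zeta}\lesssim Q^{1-\kappa/2+\kappa\zeta-a+\epsilon}.
$$
Summing over $Q$ gives $s(\mathcal RW)\ge a/\kappa$ and $\sigma(\mathcal RW)\ge1/2-1/\kappa$.

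*Step 2: Wide tents.* Fix $m\ge m_0$ and $x\in\mathbb T$. Put $T=m^\rho$ and $D(y)=D_T(x-y)$. Since $|D(y)|\lesssim\min\{T,1/\operatorname{dist}(x,y)\}$, the separation of the centers gives
$$
\int_{\operatorname{supp}u_Q}|D|\lesssim Q^{-\kappa}\Big(T+\sum_{1\le j\le4Q^2}\frac{Q^2}j\Big).
$$
Write $\Theta(Q)=T+Q^{2-a+2\epsilon}$. From (21) and $\|D'\|_1\lesssim T\ln m$, we obtain
$$
\int|u_QD|\lesssim Q^{-\kappa}\Theta(Q),\qquad\mathrm{TV}(u_QD)\lesssim\Theta(Q)\ln m.\tag{22}
$$
Let $Q_0=m^{1/(\kappa-1)}\le m^{1/3}$. By (13) and the Riemann sum bound in Lemma 9,
$$
\sum_{Q\le Q_0}|A_mu_Q(x)|\lesssim\frac{\Theta(Q_0)\ln^2m}m\le\big(m^{\rho-1}+m^{-(1+a)/3+\epsilon}\big)\ln^2m.
$$

*Step 3: Narrow tents.* Now consider $Q>Q_0$. By (22), the integrals in (13) contribute in total $O(Q_0^{-\kappa}\Theta(Q_0))=O(\Theta(Q_0)/m)$.

If $q\ge Q>Q_0$, then $q^{-\kappa}<1/(mq)$. A tent centered at $y\in\mathcal F_q$ therefore contains no grid point $j/m$ other than possibly its center. The center is a grid point exactly when $q\mid m$. So the sums in (13) contribute
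$$
\frac1m\sideset{}{'}\sum_{q\mid m}\ \sum_{y\in\mathcal F_q}V_q(y)D(y),\tag{23}
$$
where the prime restricts $q$ to the dyadic ranges with $Q>Q_0$.

For $q\mid m$ we have $\deg V_q\le T$, so $\int V_qD=V_q(x)$. Bernstein's inequality in $L^1$ gives $\mathrm{TV}(V_qD)\lesssim T\ln m$. By Lemma 9, the expression (23) equals
$$
\frac1m\sideset{}{'}\sum_{q\mid m}\phi(q)V_q(x)+O(m^{\rho-1+\epsilon}).
$$
The omitted divisors with $V_q\ne0$ satisfy $q<2m^{1/3}$. Restoring them costs at most
$$
\frac1m\sum_{q<2m^{1/3}}q\|V_q\|\lesssim m^{-(1+a)/3+\epsilon}.
$$
The completed sum is $W_m(x)$, by (20). Finally, $1-\rho>a$ and $(1+a)/3>a$. Taking $\epsilon$ small proves (19).

*Step 4: Exact cancellation.* By (19), the operator $W\mapsto(A_m\mathcal RW)_{m\ge m_0}$ differs from the identity of $\mathcal X$ by $O(m_0^{-c})$ in norm. For large $m_0$ it is invertible, with inverse of norm at most two. Choose $W$ such that $A_m\mathcal RW=-A_mf$ for all $m\ge m_0$, and put $u=\mathcal RW$.

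Then $\|W\|_{\mathcal X}\lesssim1$. By (21), $\|u\|\lesssim m_0^{-a+\epsilon}$ and $\operatorname{meas}\{u\ne0\}\lesssim m_0^{2-\kappa}$. Both are below $\eta$ when $m_0$ is large. ∎

*Proof of Theorem 5.* Choose $0<a<\min\{s(f),1/2\}$, $1/2<\rho<1-a$ and $\kappa>\max\{4,1/\eta\}$. For the variant with bounded variation, take instead $\kappa=4$, $a$ close to $1/2$, and again $1/2<\rho<1-a$. In both cases Lemma 9 verifies the hypothesis of Lemma 5. Let $u_0$ be the resulting correction.

Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on the support of $f$. Put $u=\chi u_0$. By Lemma 7, $u$ has the required size and regularity. Since $h=\chi(f+u_0)$,
$$
\alpha_m^h(t)=\sum_v\hat\chi(v)\,\alpha_m^{f+u_0}(t-v).
$$
The errors on the right are uniformly bounded, and for large $m$ they vanish when $|t-v|\le m^\rho$. Hence $\max_{|t|\le m^\rho/2}|\alpha_m^h(t)|$ decays faster than any power of $m$.

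Lemma 3, with arbitrarily small $\epsilon<\rho-1/2$, now gives $\gamma_{r,0}(h;U)\ge\min\{r,s(h)/2\}$ for every $r$. Lemma 4 gives the reverse inequality. ∎

### B. Theorem 2

All our examples have compact support in $U$. By (12), it suffices to show $\gamma_{r,0}(f;U)>0$.

For $a>r-5/4$, Lemma 8 provides a function with $s=\sigma=a$ and $\beta=a+1/4$. For $a>r-3/2$, it provides one with $s=a$ and $\beta=a+1/2$. In both cases $\beta>r-1\ge1$, and Theorem 4 applies.

For $0<a<1/2$, take a function with $s=\sigma=a$ from Lemma 8, and correct it by Theorem 5 with $\sigma(u)>a$. For $0<a<1/8$, take $\chi(p)|p-\theta|^a$, where $\chi\in C_c^\infty(U)$ equals one near $\theta$. This function has bounded variation and Hölder exponent $a$, so we can correct it with $s(u)>a$. By Lemma 7, adding a function with a strictly larger exponent leaves the exponent unchanged. Neither correction depends on $r$. ∎

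## Appendix A. Auxiliary lemmas

**Lemma 6** ([3, Thm. 3, case $s=2r$]). *For $g\in C^{2r}[0,1]$,*
$$
\|b_{n,1}[g]\|\le C(r)\,n^{-r}\max_{0\le i\le2r}\|g^{(i)}\|.
$$

By (11), the same estimate holds for all $1\le d\le n/(2r)$, with another constant depending only on $r$.

**Lemma 7.** *The exponents of Definition 2 have the following properties.*

1. *They satisfy (4). If $\mathcal E_N(g)$ is the uniform distance from $g$ to the trigonometric polynomials of degree at most $N$, then $s(g)=\sup\{a:\mathcal E_N(g)=O(N^{-a})\}$.*
2. *Each exponent is invariant under translation and reflection, and does not decrease under multiplication by a smooth function. The exponent of a sum is at least the smaller of the two exponents, with equality if they differ. If $g$ is $C^\infty$ on $\mathbb T$ outside a compact subset of $U$, its local and global exponents agree.*
3. *For every real $g\in C(\mathbb T)$ there is a continuous function with compact support in $U$ and the same three exponents.*

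**Lemma 8.** *Let $a>0$. There is a continuous function with compact support in $U$ for which $s=\sigma=a$ and $\beta=a+1/4$. For every $a'\in[a,a+1/2]$, there is also one with $s=a$ and $\beta=a'$.*

**Lemma 9.** *If $h\in C(\mathbb T)$ has bounded variation, then*
$$
\Big|\frac1m\sum_{j=0}^{m-1}h\Big(\frac jm\Big)-\int h\Big|\le\frac{\mathrm{TV}(h)}m,\qquad\Big|\sum_{y\in\mathcal F_q}h(y)-\phi(q)\int h\Big|\le\tau(q)\,\mathrm{TV}(h).
$$
*Let $g\in C(\mathbb T)$ be real and $1\le T\le m/4$. If $0<a<s(g)$, then $\|A_{m,T}g\|\lesssim m^{-a}$. If $g$ has bounded variation, then $\|A_{m,T}g\|\lesssim T(\ln m)/m$.*

## Appendix B. Proofs of main lemmas and remarks

### A. Proof of Lemma 1

Let $I=\operatorname{supp}\chi$.

*1) Removing the deletion size.* Fix a large $n$ and put $d=\lceil n^\delta\rceil$. Let $d'\in\{d,d+1\}$ and $n-2k(d+1)\le m\le n$. Then $m^\delta\le d'\le m/(2r)$, so (2) and (10) give
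$$
\|\Delta_{d'}^kG_m\|_I\lesssim n^{k\delta-\gamma}=n^{k-\lambda}.
$$
We have $\Delta=\Delta_{d+1}-\mathsf S\Delta_d$. Every term in the binomial expansion of $\Delta^{2k}$ thus contains a factor $\Delta_d^k$ or $\Delta_{d+1}^k$. The remaining factors are combinations of boundedly many shifts. Since $\Delta^{2k}n^k=0$, it follows that
$$
\|\Delta^{2k}(n^kB_nf)\|_I=\|\Delta^{2k}G_n\|_I\lesssim n^{k-\lambda}.
$$
For a fixed integer $l\ge0$, the product rule gives
$$
\Delta^K(m^{-l}B_mf)=\sum_{i=0}^K\binom Ki\big(\Delta^im^{-l-k}\big)\,\mathsf S^i\Delta^{K-i}(m^kB_mf).
$$
The terms with $K-i\ge2k$ are $O(m^{-l-\lambda})$ on $I$. The other terms have $i>\lambda$, and are $O(m^{-l-i})$ because $\|B_mf\|\le\|f\|$. Hence
$$
\|\Delta^K(m^{-l}B_mf)\|_I\lesssim m^{-l-\lambda}.\tag{24}
$$

*2) Removing the binomial kernel.* Let $Y_j\sim\mathsf{Beta}(j+1,m-j+1)$. For smooth $v$,
$$
\int_0^1v\,B_mf=\frac1m\sum_{j=0}^mf\Big(\frac jm\Big)\frac m{m+1}\mathbb Ev(Y_j).\tag{25}
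$$
Put $y=j/m$ and $z=1/m$. The moments of $Y_j$ are
$$
\mathbb EY_j^l=\prod_{i=1}^l\frac{y+iz}{1+(i+1)z}.
$$
Consequently, $\frac m{m+1}\mathbb E(Y_j-y)^i/i!$ is a polynomial in $y$ whose coefficients are analytic at $z=0$. Write it as $\sum_{l\ge0}z^lM_{i,l}(y)$.

The variable $Y_j$ is an order statistic of $m+1$ uniform variables, so Hoeffding's inequality gives $\mathbb P(|Y_j-y|>t)\le2e^{-2mt^2}$. Thus $\mathbb E|Y_j-y|^i\lesssim m^{-i/2}$, uniformly in $j$. Since the grids become dense in $[0,1]$, this forces $M_{i,l}=0$ for $i>2l$.

Define the differential operators $P_l=\sum_{i\le2l}M_{i,l}(y)\partial_y^i$, and note that $P_0$ is the identity. For every fixed $L\ge1$, Taylor's formula gives
$$
\frac m{m+1}\mathbb Ev(Y_j)=\sum_{l<L}m^{-l}P_lv(y)+O\big(m^{-L}\|v\|_{C^{2L}}\big).\tag{26}
$$
We invert this expansion with the recursion used in Taylor series bias correction [12], [3, Construction 1]. Let $R_0$ be the identity and $R_l=-\sum_{i=1}^lP_iR_{l-i}$. Each $R_l$ is a differential operator of order at most $2l$, with polynomial coefficients independent of $m$.

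Fix $x$, and put $w(y)=\chi(y)D_T(x-y)$ and $T_1=T+1$. By Bernstein's inequality,
$$
\|w^{(i)}\|\lesssim T_1^{i+1},\qquad\|w^{(i)}\|_1\lesssim T_1^i\ln m.
$$
Take $v=\sum_{l<L}m^{-l}R_lw$. By the recursion, the right side of (26) equals $w(y)+O(T_1(T_1^2/m)^L)$. Since $T\le m^{1/2-\epsilon}$, the error is $O(m^{-\lambda})$ for a sufficiently large fixed $L$. Then (25) becomes
$$
\frac1m\sum_{j=0}^mf\Big(\frac jm\Big)w\Big(\frac jm\Big)=\sum_{l<L}\int_I(R_lw)\,m^{-l}B_mf+O(m^{-\lambda}).
$$
The same formula holds at $m-1,\dots,m-K$, with the same $w$. By (13), its left side differs from $A_{m,T}g(x)$ by a quantity independent of $m$. Apply $\Delta^K$, and use (24) together with $\|R_lw\|_1\lesssim m^l\ln m$. This proves (15). ∎

### B. Proof of Lemma 3

On the grid $\{j/m\}$, discrete Fourier inversion shows that $g$ agrees with
$$
\sum_{-m/2<t\le m/2}\big(\hat g(t)+\alpha_m^g(t)\big)e(tx).
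$$
For $|t|\le m/2$,
$$
|B_m[e(t\,\cdot)](p)|=|1-p+pe(t/m)|^m\le\exp\big(-8p(1-p)t^2/m\big).
$$
Put $g_0=g_{[-T,T]}$. For large $n$ and $n/2\le m\le n$, we conclude that on $I$,
$$
B_mg=B_mg_0+B_m(A_{m,T}g)+O\big(ne^{-cn^{2\epsilon}}\big).\tag{27}
$$
Summing over dyadic blocks and using Bernstein's inequality gives $\|g-g_0\|\lesssim T^{-a}$ and $\|g_0\|_{C^{2r}}\lesssim T^{2r-a}$. By Lemma 6,
$$
\|b_{n,d}[g_0]\|+\|g-g_0\|\lesssim n^{-a/2+2r\epsilon}.
$$
Now combine (27) over $m=n_1,\dots,n_r$ with the weights $C_i$. Each $B_m$ is a contraction and $\sum_i|C_i|\lesssim(n/d)^k$, so (18) follows. ∎

### C. Proof of Lemma 4

Fix $\chi\in C_c^\infty(U)$ and let $I=\operatorname{supp}\chi$. For $p\in I$, large $m$ and complex $|z|\le m^{-1/2}$,
$$
|B_mf(p+z)|\le\|f\|\big(|p+z|+|1-p-z|\big)^m\le\|f\|\big(1+O(1/m)\big)^m\lesssim1.
$$
Cauchy's estimate gives $\|(B_mf)^{(L)}\|_I\lesssim m^{L/2}$ for each fixed $L$. The periodic function $\chi\sum_iC_iB_{n_i}f$ therefore has $L$-th derivative $O(n^{k+L/2})$. By assumption, it is within $O(n^{-\gamma})$ of $\chi f$. Jackson's inequality yields
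$$
\mathcal E_N(\chi f)\lesssim n^{-\gamma}+n^{k+L/2}N^{-L}.
$$
Take $n=\lfloor N^{2-\epsilon}\rfloor$ and then $L$ large. Lemma 7 gives $s(\chi f)\ge(2-\epsilon)\gamma$. Since $\epsilon$ and $\chi$ are arbitrary, the claim follows. ∎

### D. Proof of Remark 2

Let $1/2\in U$, $a=r-7/8$ and
$$
g(x)=\sum_{j\ge1}(-1)^jj^{-a}\sin2\pi jx.
$$
Repeated summation by parts shows that $g$ is smooth on $\mathbb T\setminus\{1/2\}$. Directly from (3), its exponents are $s=a-1>0$ and $\sigma=\beta=r-11/8$. Thus $1/2<\sigma<r-5/4$, and $1<\beta<r-1$ when $r\ge3$.

Pairing $\ell$ with $-\ell$ in (14), we get for $|t|\le m/2$,
$$
|\alpha_m^g(t)|\le\sum_{\ell\ge1}\big|(\ell m+t)^{-a}-(\ell m-t)^{-a}\big|\lesssim|t|\,m^{-a-1}.
$$
The last term in (18) is therefore $O(n^{-1/8+2\epsilon})$. Hence $\gamma_{r,0}(g;U)>0$. This violates (5) and the conclusion of Corollary 1, and for $r\ge3$ it also violates (6). ∎

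### E. Proof of Remark 3

By (9) and Lemma 6, it suffices to treat $g(x)=\sum_{j\ne0}j^{-2}e(j(x-1/3))$. The aliasing term in (27) is
$$
\sum_{|t|\le T}e(-t/3)\big(1-p+pe(t/m)\big)^m\sum_{\ell\ne0}\frac{e(-\ell m/3)}{(\ell m+t)^2}.
$$
For $d=3$, all sample sizes are congruent to $n$ modulo $3$. We may therefore replace $e(-\ell m/3)$ by $e(-\ell n/3)$ and treat $m\in[n/2,n]$ as a real variable.

For $i\ge1$, the $i$-th derivative of $m\ln(1-p+pe(t/m))$ is $O(t^2m^{-i-1})$. The $i$-th derivative of the aliasing term is then $O(n^{-3/2-i+(2i+1)\epsilon})$ for every $i\ge0$. By (10) and the mean value theorem for divided differences, this term contributes $O(n^{-3/2+2r\epsilon})$ to the bias. The rest is $O(n^{-a/2+2r\epsilon})$ for every $0<a<1$, as in Lemma 3. ∎

## Appendix C. Proofs of auxiliary lemmas

### A. Proof of Lemma 7

*Part 1.* The inequalities $s\le\sigma$ and $s\le\beta$ are immediate. An interval in $[N,2N]$ splits into $O(\sqrt N)$ short blocks. The triangle inequality then gives $s\ge\beta-1/2$, and orthogonality gives $\sigma\ge\beta-1/4$. Cauchy–Schwarz within a short block gives $\beta\ge\sigma-1/4$. Taking infima over $\chi$ gives the local versions.

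For $\Lambda\subset[N,2N]$ we have $\|g_\Lambda\|\lesssim\mathcal E_{N-1}(g)\ln N$. Conversely, summing dyadic blocks gives $\mathcal E_N(g)\lesssim N^{-a}$ for $0<a<s(g)$. This proves the formula for $s$, which is the Hölder exponent by the Jackson–Bernstein theorems.

*Part 2.* The assertions about translations, reflections and sums follow from (3). For smooth $\chi$,
$$
(\chi g)_\Lambda(x)=\sum_v\hat\chi(v)e(vx)\,g_{\Lambda-v}(x).
$$
For $|v|\le N/2$, the interval $\Lambda-v$ splits into boundedly many blocks of the same type as $\Lambda$, at frequencies comparable to $N$. For $|v|>N/2$, use $\|g_{\Lambda-v}\|\le(N+1)\|g\|$ and the rapid decay of $\hat\chi$. Thus multiplication by $\chi$ decreases none of the exponents. The last assertion follows by choosing $\chi\in C_c^\infty(U)$ such that $(1-\chi)g$ is smooth.

*Part 3.* Take a finite smooth partition of unity $(\chi_i)$ on $\mathbb T$, supported on arcs shorter than $|U|/4$. By part 2, each of the three exponents of $g$ is attained by some $\chi_ig$. Translate three such pieces to disjoint compact subsets of $U$ and add them. No exponent of the sum is smaller than that of $g$. None is larger, because a smooth cutoff recovers each piece. ∎

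### B. Proof of Lemma 8

By Lemma 7, it suffices to construct periodic functions. First let
$$
g(x)=\sum_{j\ge1}\xi_jj^{-a-1/2}\cos2\pi jx,
$$
with independent uniform signs $\xi_j$. We use the Salem–Zygmund argument [13]. Apply Hoeffding's inequality to each interval $\Lambda\subset[N,2N]$ at each point of a grid of mesh $N^{-3}$. A union bound, the Borel–Cantelli lemma and the trivial bound on $g_\Lambda'$ show that, almost surely,
$$
\|g_\Lambda\|\lesssim N^{-a-1/2}\sqrt{\#(\Lambda\cap\mathbb Z)\ln N}
$$
for all $N\ge2$ and all such $\Lambda$. Hence $g$ is continuous, $s\ge a$ and $\beta\ge a+1/4$. Parseval gives $\sigma=a$, and (4) forces equality in both bounds.

For the second claim, put $\zeta=a'-a+1/2\in[1/2,1]$ and
$$
g(x)=\sum_{j\ge1}4^{-j(a+\zeta)}\sum_{0\le t<4^{j\zeta}}\cos2\pi(4^j+t)x.
$$
The Fourier coefficients are nonnegative and summable, so $\|g_\Lambda\|=g_\Lambda(0)$. Near frequency $4^j$, the largest dyadic block has size comparable to $4^{-ja}$, and the largest short block has size comparable to $4^{-ja'}$. Thus $s=a$ and $\beta=a'$. ∎

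### C. Proof of Lemma 9

The first inequality follows by comparing the sum and the integral on each cell of the grid. The second follows from the first and the identities
$$
\sum_{y\in\mathcal F_q}h(y)=\sum_{m\mid q}\mu(q/m)\sum_{j=0}^{m-1}h(j/m),\qquad\phi(q)=\sum_{m\mid q}\mu(q/m)\,m.
$$
For $T\le m/4$, the operator $A_{m,T}$ annihilates trigonometric polynomials of degree at most $m/2$, by (14). By (13) and $|D_T(x)|\lesssim\min\{T,1/\operatorname{dist}(x,0)\}$, its norm on $C(\mathbb T)$ is $O(\ln m)$. Therefore
$$
\|A_{m,T}g\|\lesssim\mathcal E_{\lfloor m/2\rfloor}(g)\ln m\lesssim m^{-a}.
$$
Finally, if $g$ has bounded variation, then $\mathrm{TV}(g\,D_T(x-\cdot))\lesssim T\ln m$, and the first inequality applies. ∎

## References

[1] M. H. Quenouille, "Notes on bias in estimation," *Biometrika*, vol. 43, 1956.

[2] W. R. Schucany, H. L. Gray, and D. B. Owen, "On bias reduction in estimation," *J. Amer. Statist. Assoc.*, vol. 66, 1971.

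[3] J. Jiao and Y. Han, "Bias correction with jackknife, bootstrap, and Taylor series," *IEEE Trans. Inf. Theory*, vol. 66, 2020; arXiv:1709.06183.

[4] C. P. May, "Saturation and inverse theorems for combinations of a class of exponential-type operators," *Canad. J. Math.*, vol. 28, 1976.

[5] Z. Ditzian and V. Totik, *Moduli of Smoothness*. Springer, 1987.

[6] J. N. Lyness, "The calculation of Fourier coefficients by the Möbius inversion of the Poisson summation formula. I," *Math. Comp.*, vol. 24, 1970.

[7] H. Brass, "Umkehrsätze beim Trapezverfahren," *Aequationes Math.*, vol. 18, 1978.

[8] Q. I. Rahman and G. Schmeisser, "Characterization of the speed of convergence of the trapezoidal rule," *Numer. Math.*, vol. 57, 1990.

[9] A. S. Besicovitch, "Problem on continuity," *J. London Math. Soc.*, vol. 36, 1961.

[10] P. T. Bateman and S. Chowla, "Some special trigonometrical series related to the distribution of prime numbers," *J. London Math. Soc.*, vol. 38, 1963.

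[11] J. Shao and C. F. J. Wu, "A general theory for jackknife variance estimation," *Ann. Statist.*, vol. 17, 1989.

[12] C. S. Withers, "Bias reduction by Taylor series," *Comm. Statist. Theory Methods*, vol. 16, 1987.

[13] R. Salem and A. Zygmund, "Some properties of trigonometric series whose terms have random signs," *Acta Math.*, vol. 91, 1954.
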